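# GLOBAL CONVERGENCE AND EQUIDISTRIBUTION OF NEWTON'S METHOD APPLIED TO COMPLEX POLYNOMIAL SYSTEMS ONE EQUATION AT A TIME

Claude

*Autonomous unpublished manuscript*

**Abstract**

For $m\le n$ complex homogeneous polynomials in $n+1$ unknowns, we run the continuous Moore–Penrose Newton method for the first equation, then for the first two, and so on. From a uniform random point of the unit sphere, it reaches each component of the zero set on which the derivative is generically surjective with probability equal to the degree of the component divided by the Bézout number. The limit is uniformly distributed on the component. In particular, all simple zeros of a square system have basins of the same volume, however badly they are conditioned. We also analyze a randomized discretization built from damped Newton steps. For Gaussian systems of equal degrees $D$, it finds an approximate zero in $O(m\log^4(2nD))$ Newton steps on average.

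*Mathematics subject classification:* 65H10, 65H20, 65Y20.

*Key words:* Newton's method, Moore–Penrose inverse, Basin of attraction, Equidistribution, Smale's 17th problem.

## 1. Introduction

Let $f_1,\dots,f_m$, with $m\le n$, be homogeneous polynomials on $\mathbb C^{n+1}$ of degrees $d_1,\dots,d_m\ge1$. Put $D=\max d_i$, $d=\min d_i$ and $\mathcal D=d_1\cdots d_m$. We seek nonzero solutions of

$$f(x)=(f_1(x),\dots,f_m(x))=0. \tag{1.1}$$

Since $f'(x)$ is not invertible, Newton's method is formed with the Moore–Penrose inverse. Its local behavior is well understood. Dedieu and Shub [9] treated surjective derivatives, and Dedieu and Kim [8] derivatives of constant rank. Xu and Li [20] unified the Kantorovich and Smale type results for constant rank by means of Lipschitz conditions with $L$ average. Zeng [22] later weakened the rank hypothesis by truncating the derivative. All these theorems need an initial point close to the solution set, and the admissible distance shrinks as the conditioning deteriorates.

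They leave open how likely an uninformed initial point is to lead to a given solution, and how many steps this takes. In one variable, Hubbard, Schleicher and Sutherland [16] found small sets of initial points that lead to all roots. For systems, Hirsch and Smale [14] proved convergence of a global Newton method from almost every point under a properness hypothesis. Armentano and Shub [3] studied a Newton homotopy for (1.1), and left open the size of its basins and its average cost.

Polynomial average cost, the subject of Smale's 17th problem, has instead been obtained by deforming an auxiliary system with a known zero [2, 5, 6, 17]. For Gaussian square systems, Lairez [18] reduced the average number of steps to $O(n^4D^2)$. Cucker, Ergür and Tonelli-Cueto [7] also obtained a step count polynomial in $n$ and $D$, with step sizes that depend on a supremum norm.

In this paper the equations are brought into Newton's method one at a time. Stage $k$ follows the Newton flow of $(f_1,\dots,f_k)$ from the limit of stage $k-1$. Our results are as follows.

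* **Basins** (Theorem 3.1). For every system (1.1), the flow carries the uniform measure on the sphere exactly to the volume measure on the regular part of the zero set. A component $W$ on which $f'$ is generically surjective is reached with probability $\deg W/\mathcal D$. If all components are of this kind, almost every initial point leads to a zero.
* **Discretization** (Theorem 3.2). In the latter case, a randomized algorithm retains this distribution up to a prescribed error, provided that a certain mean condition number is finite. Its number of steps is nearly linear in that mean and in $m$.
* **Average cost** (Theorem 4.1). For Gaussian systems, an approximate zero is found in $O(m(D/d)\log^4(2nD))$ Newton steps on average.

We know of no earlier bound for Gaussian square systems that is nearly linear in $n$. Costs refer to exact real arithmetic with square roots and exact random sampling. No global claim is made for the undamped iteration, for the flow of all equations at once, or for least squares solutions with nonzero residual.

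The mechanism behind Theorem 3.1 is gravitational allocation, studied for entire functions by Nazarov, Sodin and Volberg [19]. The case $m=n=1$ is the allocation on the two-sphere of Holden, Peres and Zhai [15]. Related volume preserving flows occur in symplectic geometry [12], and solving one equation at a time is familiar from regeneration [13]. We use the fact that the Moore–Penrose Newton flow performs such an allocation on each intermediate variety, so that the output of one stage is the correct input for the next.

Section 2 contains the notation and local estimates. The convergence theorems are proved in Section 3. Section 4 applies them to square systems, systems with constant rank derivatives and Gaussian systems.

## 2. Notions and Preliminary Results

The letters $c,C$ denote positive absolute constants which may change from line to line, and the constants in $O(\cdot)$ are absolute. We write $\mathbb S$ for the unit sphere of $\mathbb C^{n+1}$, $\mathbf B(x,r)$ for an open ball, $\Pi_E$ for the orthogonal projection onto $E$, $A^\dagger$ for the Moore–Penrose inverse, and $\|\cdot\|_F$ for the Frobenius norm.

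For $1\le k\le m$ and $x\ne0$, let

$$F_k=(f_1,\dots,f_k),\qquad A_k(x)=F_k'(x)\Pi_{x^\perp},\qquad \Omega_k=\{x\neq0:\ A_k(x)\text{ is surjective}\}.$$

On $\Omega_k$ define

$$s_k=A_k^\dagger F_k,\qquad P_k=A_k^\dagger A_k,\qquad N_k(x)=\frac{x-s_k(x)}{\|x-s_k(x)\|}.$$

Thus $s_k(x)$ is the shortest $v\perp x$ with $F_k'(x)v=F_k(x)$, and $N_k$ is the projective Newton operator of [9]. A *Newton step* means one evaluation of $F_k$, $A_k$ and $A_k^\dagger$. The *Newton flow* on $\mathbb S\cap\Omega_k$ is

$$\dot x=-s_k(x),\qquad\text{and along it}\quad F_k(x(t))=e^{-t}F_k(x(0)). \tag{2.1}$$

Let $V_k=\{x\in\mathbb S\cap\Omega_k:F_k(x)=0\}$. At a zero of $F_k$, Euler's identity gives $A_k=F_k'$. Hence $V_k$ is a manifold, possibly empty, of real dimension $2(n-k)+1$. Its tangent space is

$$T_k(x)=\mathbb R\,ix\oplus\big(x^\perp\cap\ker A_k(x)\big),$$

and we use this formula to define $T_k$ on all of $\Omega_k$. On $V_k$ we take the measure

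$$\mu_k=\frac{\mathrm{vol}}{d_1\cdots d_k\ \mathrm{vol}(S^{2(n-k)+1})}. \tag{2.2}$$

For $k=0$ we set $V_0=\mathbb S$ and $A_0=0$, $s_0=0$, $P_0=0$. Then $\mu_0$ is the uniform probability measure.

The *basin* $\mathcal B_k$ consists of the $x\in\mathbb S\cap\Omega_k$ whose trajectory (2.1) exists for all $t\ge0$ and converges to a point $\Psi_k(x)$ of $V_k$. A point $x_0\in\mathbb S$ is an *approximate zero* of $F_k$ if the iterates $x_{i+1}=N_k(x_i)$ converge to a point of $V_k$ and $\operatorname{dist}(x_i,V_k)\le2^{1-2^i}\operatorname{dist}(x_0,V_k)$.

Fix $M\ge\|f\|_\infty:=\max_{\mathbb S}\|f\|$. Using the supremum norm as in [7], we define substitutes for Smale's invariants:

$$\beta_k(x)=\|s_k(x)\|,\qquad \gamma_k(x)=MD\,\big\|A_k(x/\|x\|)^\dagger\big\|_F,\qquad \alpha_k=\beta_k\gamma_k, \tag{2.3}$$

with $\gamma_0=1$. Real analytic functions of $z$ are complexified by replacing $\bar z$ with an independent variable $\zeta$. The *complex ball* of radius $r$ about $x$ is given by $\max\{\|z-x\|,\|\zeta-\bar x\|\}\le r$.

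**Lemma 2.1.** *Let $k\ge1$ and $x\in\mathbb S\cap\Omega_k$, and write $\beta=\beta_k(x)$, $\gamma=\gamma_k(x)$. Then $\gamma\ge c\sqrt D$ and $\gamma_{k-1}(x)\le C\gamma$. If $\|z-x\|\le r\le c/\gamma$, then $z\in\Omega_k$ and*

$$\begin{aligned}
s_k(z)&=s_k(x)+P_k(x)(z-x)+O\big(\gamma r(\beta+r)\big),\\
P_k(z)&=P_k(x)+O(\gamma r),\qquad \gamma_k(z)^2=\gamma^2\big(1+O(\gamma r)\big).
\end{aligned} \tag{2.4}$$

*These three functions extend holomorphically to the complex ball of radius $r$, with the same estimates.*

*Proof.* Put $G(z)=\big(f_i(z)/(x^*z)^{d_i}\big)_{i\le k}$. If $\|z-x\|\le1/(2\sqrt D)$, then $\|z\|^2/|x^*z|^2\le1+1/D$, and so $\|G(z)\|\le\sqrt e\,M$. On the ball of half this radius, Cauchy's estimates give

$$\|G'\|\le CM\sqrt D,\qquad \|G''\|\le CMD.$$

Since $G'(x)=A_k(x)$, we obtain $\gamma\ge c\sqrt D$. The norm of the $i$th column of $A_k^\dagger$ is the reciprocal of the distance from the $i$th row of $A_k$ to the span of the other rows. Hence $\gamma_{k-1}\le\gamma_k$ for $k\ge2$, while $\gamma_0\le C\gamma_1$ by the lower bound just proved.

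Differentiating $G$ gives

$$\tilde A(z):=\operatorname{diag}\big((x^*z)^{-d_i}\big)A_k(z)=G'(z)\Pi_{z^\perp}+\frac{\operatorname{diag}(d_i)\,G(z)\,x^*\Pi_{z^\perp}}{x^*z}.$$

Both $\Pi_{z^\perp}-\Pi_{x^\perp}$ and $x^*\Pi_{z^\perp}$ are $O(r)$, so $\tilde A(z)=A_k(x)+O(MDr)$. Let $R=(A_k(x)A_k(x)^*)^{-1/2}$, $\hat A=R\tilde A$ and $\hat G=RG$. Then $\hat A(x)$ has orthonormal rows, $\|\hat G(x)\|=\beta$, and

$$\hat A(z)=\hat A(x)+O(\gamma r),\qquad \hat G(z)=\hat G(x)+\hat A(x)(z-x)+O(\gamma r^2).$$

It follows that $\hat A^\dagger=\hat A^*(\hat A\hat A^*)^{-1}=\hat A(x)^*+O(\gamma r)$. Since $s_k=\hat A^\dagger\hat G$ and $P_k=\hat A^\dagger\hat A$, the first two estimates hold. Finally,

$$\gamma_k(z)^2=M^2D^2\sum_{i\le k}\frac1{\|z\|^2}\Big(\frac{\|z\|^2}{|x^*z|^2}\Big)^{d_i}(Re_i)^*\big(\hat A(z)\hat A(z)^*\big)^{-1}(Re_i).$$

The $i$th summand is $\|Re_i\|^2(1+O(r+Dr^2+\gamma r))$, which gives the third estimate. All these expressions are rational in $z$ and $\bar z$, and the bounds remain valid when $\bar z$ is replaced by $\zeta$. □

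The next lemma is a version of the local theory of [8, 9, 20] suited to our needs.

**Lemma 2.2.** (i) *Let $x\in V_k$ and $\gamma=\gamma_k(x)$. In $\mathbf B(x,c/\gamma)$, the manifold $V_k$ is a graph over $T_k(x)$ with second derivative $O(\gamma)$. The nearest point projection $\pi_k$ onto $V_k$ is $C^1$ in this ball, and*

$$\pi_k'(z)=\Pi_{T_k(x)}+O(\gamma\|z-x\|),\qquad \|N_k(z)-\pi_k(z)\|\le C\gamma\operatorname{dist}(z,V_k)^2. \tag{2.5}$$

(ii) *There is an absolute constant $c_1>0$ such that, along the flow* (2.1),

$$\frac{\mathrm d}{\mathrm dt}\log\alpha_k=-1+O(\alpha_k)\le-\frac12\qquad\text{whenever }0<\alpha_k\le c_1. \tag{2.6}$$

*If $x\in\mathbb S\cap\Omega_k$ and $\alpha_k(x)\le c_1$, then $x\in\mathcal B_k$, $\|\Psi_k(x)-x\|\le2\beta_k(x)$, and $x$ is an approximate zero of $F_k$.*

*Proof.* (i) Near $x$, $V_k$ is the zero set of $(\hat G(z),\|z\|^2-1)$. The derivative of this map at $x$ is surjective with singular values in $\{1,2\}$, and its second derivative is $O(\gamma)$. The implicit function theorem gives the graph. The first estimate in (2.5) follows from $\pi_k'(z)=(I-S)^{-1}\Pi_{T_k(\xi)}$, where $\xi=\pi_k(z)$ and $S$ is the shape operator for the normal vector $z-\xi$.

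This normal vector lies in $\mathbb R\xi\oplus\operatorname{im}P_k(\xi)$. Applying (2.4) at $\xi$, we get $z-s_k(z)=(1+a)\xi+O(\gamma\|z-\xi\|^2)$ with $a$ real and $|a|\le\|z-\xi\|$. This proves the second estimate.

(ii) By (2.4) and $P_ks_k=s_k$, the derivatives of $\log\beta_k$ and $\log\gamma_k$ along the flow are $-1+O(\alpha_k)$ and $O(\alpha_k)$. This gives (2.6). For small $c_1$, the trajectory of $x$ therefore has length at most $2\beta_k(x)$, and $\gamma_k$ changes along it by a factor at most $2$. So it converges to a point $\xi\in V_k$ with $\gamma_k(\xi)\|x-\xi\|\le4c_1$. Iterating (2.5) proves the last assertion. □

By (ii), $\mathcal B_k$ is the set of points whose trajectories enter the open set $\{\alpha_k<c_1\}$. Hence $\mathcal B_k$ is open in $\mathbb S$, the flow converges locally uniformly on it, and $\Psi_k$ is continuous.

## 3. Convergence Theorems

Put

$$\kappa_k=2d_k(n-k+1),\qquad U_k=(V_{k-1}\cap\Omega_k)\setminus V_k.$$

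By (2.1), $U_k$ is invariant under the $k$th Newton flow. We first compute the average time that a trajectory spends in each part of it.

**Lemma 3.1.** *For $x\in U_k$, let $x(t)$, $0\le t<\tau(x)$, be the maximal forward solution of* (2.1). *For every Borel function $H\ge0$,*

$$\int_{U_k}\int_0^{\tau(x)}H(x(t))\,\mathrm dt\,\mathrm d\mu_{k-1}(x)=\frac1{\kappa_k}\int_{U_k}\frac{H}{\beta_k^2}\,\mathrm d\mu_{k-1}. \tag{3.1}$$

*Proof.* Write $V=V_{k-1}$, $g=f_k$ and $q=n-k+1$, so that $\dim V=2q+1$. Let $u=\log|g|$ on $V^\circ=\{x\in V:g(x)\ne0\}$.

The cone over $V$ is a complex submanifold of $\mathbb C^{n+1}\setminus\{0\}$, hence a Kähler manifold. So $\log|g|$ is harmonic on it away from the zeros of $g$. In polar coordinates this function is $d_k\log\rho+u$, and the Laplacian is $\partial_\rho^2+(2q+1)\rho^{-1}\partial_\rho+\rho^{-2}\Delta_V$. Therefore

$$\Delta_Vu=-\kappa_k. \tag{3.2}$$

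Let $E_x=x^\perp\cap\ker A_{k-1}(x)$. The differential of $u$ vanishes on $ix$ and equals $\operatorname{Re}(g'(x)v/g(x))$ on $v\in E_x$. Moreover, $x\in\Omega_k$ exactly when $g'(x)|_{E_x}\ne0$, and then $s_k(x)$ is the shortest $v\in E_x$ with $g'(x)v=g(x)$. Thus $U_k$ is the set of noncritical points of $u$, and there

$$s_k=\beta_k^2\,\nabla u,\qquad \frac1{\beta_k}=\|\nabla u\|=\frac{\|g'(x)|_{E_x}\|}{|g(x)|}. \tag{3.3}$$

Let $\theta_t$ be the flow of $+\nabla u$ on $V^\circ$. By (3.2), its Jacobian is $e^{-\kappa_kt}$. We claim that almost every trajectory exists for all $t\ge0$. The argument is of the kind used in [1].

Along a trajectory $|g|$ does not decrease, so the speed is bounded. A trajectory with finite lifetime therefore converges to a point of $\Sigma=\overline V\setminus V$. The cone over $V$ is a constructible complex set, so $\Sigma$ is semialgebraic of dimension at most $2q-1$. By [21, Chapter 5], there is a constant $b$, depending on $f$, such that for small $\delta$ the set $\Sigma$ is covered by $b\delta^{-(2q-1)}$ balls of radius $\delta$, and $V$ has volume at most $b\delta^{2q+1}$ in each ball of radius $2\delta$. Hence the $\delta$-neighborhood $\Sigma_\delta$ of $\Sigma$ in $V$ has volume at most $b^2\delta^2$.

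Let $Z_j$ be the set of points with $|g|\ge1/j$ and lifetime in $(1/j,j)$. Let $v_j$ bound the speed of their trajectories. For $\delta<v_j/j$, each of these trajectories spends time at least $\delta/v_j$ in $\Sigma_\delta$. Consequently

$$\frac{\delta}{v_j}\operatorname{vol}(Z_j)\le\int_0^j\operatorname{vol}(\theta_t^{-1}\Sigma_\delta)\,\mathrm dt\le je^{\kappa_kj}b^2\delta^2.$$

Letting $\delta\to0$ gives $\operatorname{vol}(Z_j)=0$ for all $j$, which proves the claim.

For $t>0$, the inverse map $\theta_{-t}$ thus sends its domain onto a subset of full measure in $V^\circ$. It pushes $\mu_{k-1}$, restricted to that domain, to $e^{-\kappa_kt}\mu_{k-1}$. Integrating over $t$, we find that the occupation measure of the flow of $-\nabla u$ is $\mu_{k-1}/\kappa_k$. The change of time given by (3.3) yields (3.1). □

Let $\Psi=\Psi_m\circ\cdots\circ\Psi_1$, and let $\mathcal B\subseteq\mathbb S$ be its domain, an open set. Neither depends on $M$. We identify subsets of projective space with their preimages in $\mathbb S$. An irreducible component of the projective zero set of $f$ is called *regular* if $f'$ is surjective at some point of it. The system is *generically regular* if all components are regular.

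**Theorem 3.1.** *For every system* (1.1), *every $1\le k\le m$ and every Borel set $Y\subseteq V_k$,*

$$\mu_{k-1}\big(V_{k-1}\cap\Psi_k^{-1}(Y)\big)=\mu_k(Y). \tag{3.4}$$

*Consequently $\mu_0(\Psi^{-1}(Y))=\mu_m(Y)$ for Borel $Y\subseteq V_m$. For every regular component $W$,*

$$\mu_0\big(\Psi^{-1}(W)\big)=\frac{\deg W}{\mathcal D}, \tag{3.5}$$

*and a uniform initial point conditioned on $\Psi^{-1}(W)$ has a limit that is uniformly distributed on $W$. If $f$ is generically regular, then $\mu_0(\mathcal B)=1$.*

*Proof.* Keep the notation of the preceding proof. Let $\psi\ge0$ be continuous with compact support in $\mathcal B_k$, and apply (3.1) to

$$H_\delta=\psi\cdot\mathbf 1_{\{\delta/e<|g|<\delta\}}.$$

By (2.1), a trajectory spends time at most $1$ in the indicated set. If it starts in $\mathcal B_k$ with $|g|\ge\delta$, it spends time exactly $1$ there. A trajectory that starts outside $\mathcal B_k$ never meets the support of $\psi$. Since $V_k$ is a null set in $V$, dominated convergence shows that, as $\delta\to0$, the left side of (3.1) tends to

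$$\int_{V\cap\mathcal B_k}\psi\circ\Psi_k\,\mathrm d\mu_{k-1}.$$

For the right side, note that $g:V\cap\Omega_k\to\mathbb C$ is a submersion and that $\psi$ has compact support in this manifold. At points of $V_k$ the normal Jacobian of $g$ is $\|g'(x)|_{E_x}\|^2$. By (3.3), the coarea formula, and the identity $\int_{\delta/e<|y|<\delta}|y|^{-2}\,\mathrm d^2y=2\pi$, we get

$$\lim_{\delta\to0}\frac1{\kappa_k}\int_{U_k}\frac{H_\delta}{\beta_k^2}\,\mathrm{dvol}=\frac{\pi}{qd_k}\int_{V_k}\psi\,\mathrm{dvol}.$$

Since $\operatorname{vol}(S^{2q+1})=(\pi/q)\operatorname{vol}(S^{2q-1})$, the right side of (3.1) tends to $\int\psi\,\mathrm d\mu_k$. This proves (3.4), and composition gives the statement about $\Psi$.

A regular component $W$ has projective dimension $n-m$ and lies in $V_m$ apart from a proper subvariety. By Wirtinger's theorem [10], its volume in $\mathbb S$ is $\deg W\cdot\operatorname{vol}(S^{2(n-m)+1})$. This proves (3.5). If all components are regular, their degrees add up to $\mathcal D$ by Bézout's theorem. □

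**Remark 3.1.** On $U_k$, the correction used in [8, 20] is

$$F_k'(x)^\dagger F_k(x)=\frac{d_kx+\nabla u}{d_k^2+\|\nabla u\|^2}.$$

Its flow therefore traces the same curves in projective space as (2.1).

**Remark 3.2.** Replace each stage by $\lceil T/\eta\rceil$ damped steps $x\mapsto x-\eta s_k(x)$. For $x\in\mathcal B$, the result tends to $\Psi(x)$ as first $\eta\to0$ and then $T\to\infty$. This follows from the convergence of Euler's method and the locally uniform convergence of each flow.

Remark 3.2 gives no useful cost bound, because errors can grow exponentially along a trajectory. Our algorithm therefore follows the *distribution* of the trajectories. It makes short accurate moves and covers the error of each by a small random perturbation.

Let $\sigma>0$ be smaller than a suitable absolute constant. Define

$$X_k=-\frac{s_k}{\sqrt{1+\alpha_k^2}},\qquad \ell_k=\|X_k\|\le\min\{\beta_k,1/\gamma_k\}.$$

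With $k$ understood, let $\Phi_t$ be the flow of $X_k$. Let $\Phi_{t,l}(y)$ be the result of $l$ damped Newton steps $y\mapsto y+(t/l)X_k(y)$. With $p=\lceil2\log_2(1/\sigma)\rceil$, put

$$\tilde\Phi_t=\sum_{l=1}^pb_l\,\Phi_{t,l},\qquad b_l=\frac{(-1)^{p-l}\,l^p}{l!\,(p-l)!}.$$

This is Richardson extrapolation of Euler's method. It has order $p$, that is, $\tilde\Phi_t(y)-\Phi_t(y)$ vanishes to order at least $p+1$ at $t=0$ [11, Section II.9]. Also $\sum b_l=1$ and $\sum|b_l|\le(2p)^p/p!\le(2e)^p$.

**Lemma 3.2.** *Let $x\in\mathbb S\cap\Omega_k$ and $\ell=\ell_k(x)>0$. Within distance $r\le c\ell$ of $x$, each of $\alpha_k,\beta_k,\gamma_k,\ell_k$ changes by a factor $1+O(r/\ell)$. There is an absolute constant $h\in(0,1/2]$ such that $\Phi_t(x)$ exists for $0\le t\le h$, and*

$$y\in\mathbb S,\quad\|y-x\|\le\sigma^2\ell\quad\Longrightarrow\quad\|\tilde\Phi_t(y)-\Phi_t(x)\|\le C\sigma^2\ell_k(\Phi_t(x)). \tag{3.6}$$

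*Proof.* By (2.4),

$$\|s_k(z)-s_k(x)\|\le C(1+\alpha_k(x))r\le C\beta_k(x)\,r/\ell,\qquad \gamma_k(x)r\le r/\ell.$$

This gives the first assertion. It also shows that $1+\alpha_k^2$ changes by a factor $1+O(r/\ell)$ in the complex ball. Thus $X_k$ is holomorphic and bounded by $C\ell$ on the complex ball of radius $c\ell$, and $\|X_k'\|\le C$ on the ball of half that radius.

Consequently there is an absolute $h_0\le1$ such that, for complex $|t|\le h_0$, the points $\Phi_t(x)$, $\Phi_t(y)$ and $\Phi_{t,l}(y)$ stay in the smaller ball and are holomorphic in $t$. Take $h=h_0/12$. For $0\le t\le h$, Schwarz's lemma gives

$$\|\tilde\Phi_t(y)-\Phi_t(y)\|\le C(2e/12)^p\ell\le C\sigma^2\ell.$$

Gronwall's inequality gives $\|\Phi_t(y)-\Phi_t(x)\|\le C\sigma^2\ell$. Since $\ell_k(\Phi_t(x))\ge c\ell$, (3.6) follows. □

As $h$ is absolute, $\Phi_t$ is defined on $U_k$ for all $t\ge0$.

For $y\in\Omega_j$ and $r>0$, a *perturbation* is the random point $S_j(y,r)=N_j(y+v)$, where $v$ is uniform in the ball of radius $r$ about $0$ in $T_j(y)$. We call $\pi_j(y+v)\in V_j$ its *shadow*. Shadows are used only in the analysis. For a measure $\lambda$ and a nonnegative kernel $K$, we write $\lambda K=\int K(z,\cdot)\,\mathrm d\lambda(z)$.

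**Lemma 3.3.** *Let $r,w$ be positive continuous functions on an open set $U\subseteq V_j$. Suppose that, for every $z\in U$, we have $\gamma_j(z)r(z)=O(\sigma)$, the set $V_j\cap\mathbf B(z,2r(z))$ lies in $U$, and $r,w$ vary on that set by factors $1+O(\sigma)$. Then there is a kernel $K$ on $U$ with*

$$(w\mu_j)K\le w\mu_j \tag{3.7}$$

*and the following property. If $z\in U$, $\|y-z\|=O(\sigma r(z))$ and $\tilde r=(1+O(\sigma))r(z)$, then the shadow $x'$ of $S_j(y,\tilde r)$ has law at most $e^{Cn\sigma}K(z,\cdot)$, and*

$$\|x'-z\|\le(1+C\sigma)r(z),\qquad \|S_j(y,\tilde r)-x'\|\le C\sigma^3r(z). \tag{3.8}$$

*Proof.* By (2.4), the projections onto $T_j(y)$ and $T_j(z)$ differ by $O(\sigma)$. So $y+v$ is within $O(\sigma r(z))$ of $z+T_j(z)$. By Lemma 2.2 (i), it is also within $O(\sigma r(z))$ of $V_j$. Together with (2.5), this proves (3.8).

Let $\nu=\dim V_j\le2n+1$, and let $\omega$ be the volume of the unit ball of $\mathbb R^\nu$. By (2.5), the derivative of $v\mapsto\pi_j(y+v)$ differs from the inclusion of $T_j(y)$ by $O(\sigma)$. This map is therefore injective on the ball of radius $\tilde r$, with Jacobian at least $e^{-Cn\sigma}$. Hence the density of $x'$ with respect to volume is at most

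$$k(z,x')=\frac{e^{Cn\sigma}}{\omega\,r(z)^\nu}\,\mathbf 1_{\{\|x'-z\|\le(1+C\sigma)r(z)\}}.$$

Fix $x'$. If $k(z,x')\neq0$, then $r(z)$ and $w(z)$ agree with $r(x')$ and $w(x')$ up to factors $1+O(\sigma)$. By the graph property, the set of such $z$ has volume at most $e^{Cn\sigma}\omega\,r(x')^\nu$. Thus

$$\int k(z,x')\,w(z)\,\mathrm{dvol}(z)\le e^{C'n\sigma}w(x')$$

for an absolute constant $C'$. Take $K(z,\mathrm dx')=e^{-C'n\sigma}k(z,x')\,\mathrm{dvol}(x')$. □

**Algorithm A** (with parameters $M$ and $\sigma$). Draw $y$ uniformly from $\mathbb S$. For $k=1,\dots,m$, do the following.

1. Draw $t$ uniformly from $[0,h]$.
2. Make a *move*: replace $y$ by $\tilde\Phi_t(y)$, and then replace $y$ by $S_{k-1}(y,\sigma\ell_k(y))$.
3. If $\alpha_k(y)>\sigma^2$, set $t=h$ and return to step 2.
4. Replace $y$ by $S_k(y,\sigma/\gamma_k(y))$.

The output is the final $y$. A move takes $O(p^2)$ Newton steps. The number of moves is governed by the *mean condition number*

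$$\Lambda=\sum_{k=1}^m\Lambda_k,\qquad \Lambda_k=\frac1{\kappa_k}\int_{U_k}\gamma_k\Big(1+\frac1{\beta_k}\Big)\,\mathrm d\mu_{k-1}. \tag{3.9}$$

**Theorem 3.2.** *Let $f$ be generically regular, $M\ge\|f\|_\infty$, $\max\{1,\Lambda\}\le\Lambda_*<\infty$ and $0<\varepsilon<1$. Put*

$$\sigma=\Big(\frac{\varepsilon}{C_0\,nD\Lambda_*}\Big)^3,\qquad L=\log\frac1\sigma,$$

*where $C_0$ is a sufficiently large absolute constant. On an extension of the probability space of Algorithm A, there is an event $\mathcal E$ of probability at least $1-\varepsilon$ with the following properties.*

(i) *On $\mathcal E$, the algorithm stops and returns an approximate zero of $f$ that lies within $\sigma^3/\gamma_m(\xi)$ of a random point $\xi\in V_m$.*

(ii) *For every Borel $Y\subseteq V_m$, we have $\mu_m(Y)-\varepsilon\le\mathbb P(\mathcal E,\ \xi\in Y)\le\mu_m(Y)$.*

(iii) *The number $Q$ of Newton steps satisfies $\mathbb E[Q\,\mathbf 1_{\mathcal E}]\le C(\Lambda+mL)L^2$.*

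*Proof.* By Theorem 3.1, every $\mu_k$ is a probability measure, and $U_k$ has full measure in $V_{k-1}$. We attach to the current point $y$ the shadow $x$ of the latest perturbation. Initially $x=y$.

For the analysis we *discard* the run in two situations:

* at each perturbation, independently with probability $1-e^{-C_2n\sigma}$, where $C_2$ is a large absolute constant;
* at the start of stage $k$, if $x\notin U_k$ or $\ell_k(x)<\sigma$.

Let $\mathcal E$ be the event that the run is never discarded. All laws below are restricted to runs not yet discarded. We prove by induction that at the end of stage $k$,

$$\operatorname{law}(x)\le\mu_k,\qquad \|y-x\|\le\sigma^3\min\{1,1/\gamma_k(x)\}. \tag{3.10}$$

This holds for $k=0$. Assume it for $k-1$.

*The moves.* Before the first move,

$$x\in U_k,\qquad\|y-x\|\le\sigma^2\ell_k(x). \tag{3.11}$$

Define

$$\lambda=\frac1h\int_0^\infty(\Phi_t)_*\mu_{k-1}\,\mathrm dt,\qquad \lambda_0=\frac1h\int_0^h(\Phi_t)_*\mu_{k-1}\,\mathrm dt.$$

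The flow $\Phi_t$ is a time change of (2.1). By the definitions and Lemma 3.1,

$$\lambda=\lambda_0+(\Phi_h)_*\lambda,\qquad \lambda=w\mu_{k-1}\quad\text{with}\quad w=\frac1{h\kappa_k\beta_k\ell_k}. \tag{3.12}$$

By Lemmas 2.1 and 3.2, Lemma 3.3 applies on $U_k\subseteq V_{k-1}$ with this $w$ and with $r=\sigma\ell_k$. Let $K$ be its kernel. Under (3.11), estimate (3.6) shows that the perturbation in step 2 satisfies the hypotheses of Lemma 3.3 with $z=\Phi_t(x)$. Then (3.8) restores (3.11). Conditionally on the past, the law of the new shadow on an undiscarded run is at most $K(\Phi_t(x),\cdot)$.

Let $\lambda_i$, $i\ge1$, be the law of the shadow after the $i$th move of this stage. Then $\lambda_1\le\lambda_0K$ and $\lambda_{i+1}\le((\Phi_h)_*\lambda_i)K$. If $\lambda_1+\dots+\lambda_i\le\lambda$, then (3.12) and (3.7) give

$$\lambda_1+\dots+\lambda_{i+1}\le\big(\lambda_0+(\Phi_h)_*\lambda\big)K=\lambda K\le\lambda.$$

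By induction on $i$,

$$\sum_{i\ge1}\lambda_i\le\lambda. \tag{3.13}$$

*The number of moves.* Every move starts from a shadow with $\alpha_k\ge\sigma^2e^{-C\sigma}$. For the first move this follows from $\alpha_k\ge c\ell_k\ge c\sigma$, and for later moves from the test in step 3. Where $\alpha_k\le2\sigma^2$, (2.6) shows that $\log\alpha_k$ has derivative $-1+O(\sigma^2)$ along $\Phi_t$. A perturbation changes $\alpha_k$ by a factor $1+O(\sigma)$. Hence every shadow produced by a move satisfies

$$\alpha_k\ge\sigma^2e^{-h-C\sigma}\ge\sigma^2/2. \tag{3.14}$$

Where $\alpha_k\ge c_1$ we have $1/\ell_k\le C\gamma_k$, so $\lambda\{\alpha_k\ge c_1\}\le C\Lambda_k$. By (2.6), a trajectory of $\Phi_t$ spends time at most $CL$ in $\{\sigma^2/2\le\alpha_k\le c_1\}$, so this set has $\lambda$-measure at most $CL$. By (3.13), the expected number of undiscarded moves in stage $k$ is at most

$$C(\Lambda_k+L). \tag{3.15}$$

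In particular, almost surely the run reaches step 4 or is discarded.

*The end of the stage.* By (3.14) and step 3, the shadow on entering step 4 lies in

$$J=\{\sigma^2e^{-h-C\sigma}\le\alpha_k\le\sigma^2e^{C\sigma}\}.$$

By (3.13), its law is at most $\lambda|_J$. A trajectory of $\Phi_t$ spends time at most $h+C\sigma$ in $J$, and $\Psi_k$ is constant along it. The definition of $\lambda$ and (3.4) therefore give

$$(\Psi_k)_*(\lambda|_J)\le(1+C\sigma)\mu_k.$$

For $z=\Psi_k(x)$, Lemma 2.2 (ii) and (3.11) give $\|y-z\|\le C\sigma^2/\gamma_k(z)$. So Lemma 3.3 applies to step 4, with $U=V_k$, $w=1$ and $r=\sigma/\gamma_k$. For large $C_2$, discarding absorbs both factors $1+C\sigma$ and $e^{Cn\sigma}$, and the new shadow has law at most $\mu_k$. Its distance from the new $y$ is at most $C\sigma^4/\gamma_k$ by (3.8). This proves (3.10).

*The probability of discarding.* We have $1/\ell_k\le\gamma_k+1/\beta_k\le C\gamma_k(1+1/\beta_k)$. Markov's inequality gives $\mu_{k-1}\{\ell_k<\sigma\}\le C\sigma\kappa_k\Lambda_k$. Each perturbation follows either the start of a stage or an undiscarded move. Thus (3.10) and (3.15) yield

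$$1-\mathbb P(\mathcal E)\le Cn\sigma(\Lambda+mL)+CnD\sigma\Lambda\le\varepsilon$$

when $C_0$ is large.

Let $\xi$ be the final shadow. After removing a null set from $\mathcal E$, assertion (i) follows from (3.10), (2.4) and Lemma 2.2 (ii). The upper bound in (ii) is part of (3.10), and the lower bound follows by applying it to $V_m\setminus Y$. Summing (3.15) gives (iii). □

## 4. Applications

We begin with two consequences of Theorem 3.1 that involve no condition number.

**Corollary 4.1.** *Let $m=n$. Under $\Psi$, every simple projective zero of $f$ has an open basin of measure exactly $1/\mathcal D$, whatever the rest of the zero set may be. For $0<\varepsilon<1$, a sample of $\lceil\mathcal D\log(\mathcal D/\varepsilon)\rceil$ independent uniform initial points leads to all simple zeros with probability at least $1-\varepsilon$.*

*Proof.* A simple zero is a regular component of degree one, and it is open in $V_n$. So the first assertion follows from (3.5) and the continuity of $\Psi$. There are at most $\mathcal D$ simple zeros, and $j$ initial points miss a given one with probability at most $e^{-j/\mathcal D}$. □

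After homogenization, the corollary applies to the nonsingular solutions of any square complex polynomial system.

Next we consider rank deficient systems, with any number of equations.

**Corollary 4.2.** *Let $f$ be a finite system of complex homogeneous polynomials, and let $W$ be an irreducible component of its projective zero set. Suppose that $f'$ has constant rank $r\ge1$ in a neighborhood in $\mathbb C^{n+1}$ of some $\xi\in W$. Number the equations so that $F_r'(\xi)$ has rank $r$. From a uniform initial point, the first $r$ stages of the flow end in $W$ with probability $\deg W/(d_1\cdots d_r)$, and the limit is then uniformly distributed on $W$.*

*Proof.* By the constant rank theorem, the zero sets of $f$ and $F_r$ are manifolds of codimension $r$ near $\xi$. One contains the other, so they coincide there. Hence $W$ is a regular component for $F_r$, and Theorem 3.1 applies. □

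Finally, let $f$ be *Gaussian*, as in Smale's 17th problem:

$$f_i(x)=\sum_{|a|=d_i}\binom{d_i}{a}^{1/2}c_{i,a}\,x^a,$$

where the $c_{i,a}$ are independent standard complex normal variables. This law is unitarily invariant, and $f$ is almost surely generically regular. We write $\|\cdot\|_{3/2}$ for the $L^{3/2}$ norm of a random variable. Note that $\Lambda/M$ does not depend on $M$.

**Lemma 4.1.** *For Gaussian $f$ and every $j\ge1$,*

$$\Big\|\frac\Lambda M\Big\|_{3/2}\le C\,\frac Dd\,\frac{m\log(2n)}{\sqrt n},\qquad \mathbb P\Big(\|f\|_\infty>C\sqrt{jn\log(2D)}\Big)\le e^{-2j}. \tag{4.1}$$

*Proof.* Fix $k$ and put $q=n-k+1$. Draw $f$, and then draw $x$ from $\mu_{k-1}$. At a zero, the normal Jacobian of $F_{k-1}$ on $\mathbb S$ is $\det(A_{k-1}A_{k-1}^*)$. By the Kac–Rice formula [4, Chapter 6] and unitary invariance, we may compute the law of $(\beta_k,\gamma_k)$ from

$$f_k(x)=g,\qquad A_k(x)|_{x^\perp}=\operatorname{diag}(\sqrt{d_i})\begin{pmatrix}B_0\\ a\end{pmatrix}=:\operatorname{diag}(\sqrt{d_i})\,B.$$

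Here $g\in\mathbb C$, the row $a\in\mathbb C^n$ and the $(k-1)\times n$ matrix $B_0$ are independent. The first two are standard normal, and $B_0$ has the standard normal law reweighted by $\det(B_0B_0^*)$.

Let $b$ be the distance from $a$ to the row space of $B_0$. Put $Y_1=\|B_0^\dagger\|_F^2$ and $Y_2=1+\|aB_0^\dagger\|^2$. Block inversion of $BB^*$ and (3.3) give

$$\gamma_k\le\frac{MD}{\sqrt d}\Big(Y_1+\frac{Y_2}{b^2}\Big)^{1/2},\qquad \frac1{\beta_k}=\frac{\sqrt{d_k}\,b}{|g|}. \tag{4.2}$$

The variable $b^2$ has the Gamma law with shape $q$ and scale $1$, and it is independent of $(Y_1,Y_2)$.

For $k\ge2$, the product $Y_1\det(B_0B_0^*)$ is the sum of the $k-1$ principal minors of order $k-2$ of $B_0B_0^*$. The Gram determinant of $l$ independent standard normal vectors in $\mathbb C^n$ has mean $n!/(n-l)!$. Therefore

$$\mathbb EY_1=\frac{k-1}{q+1},\qquad \mathbb EY_2=1+\mathbb EY_1,\qquad \mathbb E(b^2Y_1+Y_2)=k.$$

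These identities also hold for $k=1$, where $Y_1=0$ and $Y_2=1$. Since $\|1/b\|_{3/2}$ and $\|1/g\|_{3/2}$ are at most $C$, independence and (4.2) give

$$\big\|\gamma_k(1+1/\beta_k)\big\|_{3/2}\le CMD\sqrt{k\,d_k/d}.$$

By Jensen's inequality, $\|\Lambda_k/M\|_{3/2}\le C(D/d)\sqrt n/q$. Summing over $k$ and using

$$\sum_{k\le m}\frac1{n-k+1}\le\frac mn\sum_{l\le n}\frac1l$$

proves the first estimate.

For the second, $\|f\|\le e\|f\|_\infty$ on the ball of radius $1+1/D$. Hence $f$ is $eD\|f\|_\infty$-Lipschitz on the unit ball. So $\|f\|_\infty$ is at most twice the maximum of $\|f\|$ on a fixed net of at most $(CD)^{2n+2}$ points of $\mathbb S$. At each such point, $\mathbb Ee^{\|f(x)\|^2/2}=2^m$. Thus

$$\mathbb P(\|f\|_\infty^2>4t)\le(CD)^{2n+2}\,2^me^{-t/2},$$

which gives the second estimate. □

**Theorem 4.1.** *There is a randomized algorithm which takes a system* (1.1) *as input and returns an approximate zero whenever it stops. For Gaussian $f$ it stops almost surely, and its number of Newton steps, averaged over $f$ and over its random choices, is at most*

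$$C\,m\,\frac Dd\,\log^4(2nD).$$

*Proof.* Put $\bar\Lambda=m(D/d)\log^{3/2}(2nD)$. In round $j=1,2,\dots$, run Algorithm A with fresh random choices and with the parameters of Theorem 3.2 for

$$M=C\sqrt{jn\log(2D)},\qquad \Lambda_*=2^j\bar\Lambda,\qquad \varepsilon=\frac1{20},$$

where $M$ is the threshold in (4.1). Let $Q_j$ be the bound in Theorem 3.2 (iii) with $\Lambda_*$ in place of $\Lambda$. Since $L=O(j+\log(2nD))$,

$$Q_j\le C\,2^jj^3\,m\,\frac Dd\,\log^4(2nD).$$

Abandon the round if an operation is undefined or if it takes more than $20Q_j$ Newton steps. Otherwise apply $N_m$ to the output $\lceil C\log(2nD)\rceil$ times. Then test whether $\alpha_m\le c_1$, with $M$ replaced by the computable Weyl norm $\|f\|_W=(\sum|c_{i,a}|^2)^{1/2}$. Stop and return the point if it passes.

Since $\|f\|_\infty\le\|f\|_W$, every returned point is an approximate zero by Lemma 2.2 (ii).

Call round $j$ *valid* for $f$ if $M\ge\|f\|_\infty$ and $\Lambda\le\Lambda_*$. By Theorem 3.2 and Markov's inequality, a valid round produces a point as in Theorem 3.2 (i), within its budget, with probability at least $9/10$. By (2.4) and (2.5), a further $i$ Newton steps reduce $\alpha_m$ to at most $C2^{-2^i}$. The identity $\int|f_l|^2\,\mathrm d\mu_0=\|f_l\|_W^2\big/\binom{n+d_l}{n}$ gives $\|f\|_W\le2^{n+D}M$. So this point passes the test.

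By (4.1), round $j$ is invalid with probability at most

$$e^{-2j}+\big(C\sqrt j\,2^{-j}\big)^{3/2}\le C2^{-4j/3}.$$

Let $I(f)$ be the first index from which all rounds are valid. Then $\mathbb P(I\ge j)\le C2^{-4j/3}$. Given $f$, the rounds are independent. Round $j$ is therefore carried out with probability at most

$$\mathbb E\,10^{-\max\{j-I,\,0\}}\le C2^{-4j/3}.$$

It costs $O(Q_j)$ Newton steps, and $\sum_jj^32^{-j/3}$ converges. This proves the bound. □

**Remark 4.1.** Each Newton step requires one evaluation of the system and its derivative and $O(n^3)$ further operations. For $m=n$ and equal degrees, Theorem 4.1 gives $O(n\log^4(2nD))$ steps, compared with $O(n^4D^2)$ in [18].

## References

[1] M. Aizenman, A sufficient condition for the avoidance of sets by measure preserving flows in $\mathbb R^n$, *Duke Math. J.*, **45** (1978), 809-813.

[2] D. Armentano, C. Beltrán, P. Bürgisser, F. Cucker and M. Shub, Condition length and complexity for the solution of polynomial systems, *Found. Comput. Math.*, **16** (2016), 1401-1422.

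[3] D. Armentano and M. Shub, Smale's fundamental theorem of algebra reconsidered, *Found. Comput. Math.*, **14** (2014), 85-114.

[4] J.-M. Azaïs and M. Wschebor, Level Sets and Extrema of Random Processes and Fields, Wiley, Hoboken, 2009.

[5] C. Beltrán and L.M. Pardo, Fast linear homotopy to find approximate zeros of polynomial systems, *Found. Comput. Math.*, **11** (2011), 95-129.

[6] P. Bürgisser and F. Cucker, On a problem posed by Steve Smale, *Ann. of Math.*, **174** (2011), 1785-1836.

[7] F. Cucker, A.A. Ergür and J. Tonelli-Cueto, Functional norms, condition numbers and numerical algorithms in algebraic geometry, *Forum Math. Sigma*, **10** (2022), e103.

[8] J.P. Dedieu and M. Kim, Newton's method for analytic systems of equations with constant rank derivatives, *J. Complexity*, **18** (2002), 187-209.

[9] J.P. Dedieu and M. Shub, Multihomogeneous Newton methods, *Math. Comput.*, **69** (2000), 1071-1098.

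[10] P. Griffiths and J. Harris, Principles of Algebraic Geometry, Wiley, New York, 1978.

[11] E. Hairer, S.P. Nørsett and G. Wanner, Solving Ordinary Differential Equations I, 2nd ed., Springer, Berlin, 1993.

[12] M. Harada and K. Kaveh, Integrable systems, toric degenerations and Okounkov bodies, *Invent. Math.*, **202** (2015), 927-985.

[13] J.D. Hauenstein, A.J. Sommese and C.W. Wampler, Regeneration homotopies for solving systems of polynomials, *Math. Comput.*, **80** (2011), 345-377.

[14] M.W. Hirsch and S. Smale, On algorithms for solving $f(x)=0$, *Comm. Pure Appl. Math.*, **32** (1979), 281-312.

[15] N. Holden, Y. Peres and A. Zhai, Gravitational allocation on the sphere, *Proc. Natl. Acad. Sci. USA*, **115** (2018), 9666-9671.

[16] J. Hubbard, D. Schleicher and S. Sutherland, How to find all roots of complex polynomials by Newton's method, *Invent. Math.*, **146** (2001), 1-33.

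[17] P. Lairez, A deterministic algorithm to compute approximate roots of polynomial systems in polynomial average time, *Found. Comput. Math.*, **17** (2017), 1265-1292.

[18] P. Lairez, Rigid continuation paths I. Quasilinear average complexity for solving polynomial systems, *J. Amer. Math. Soc.*, **33** (2020), 487-526.

[19] F. Nazarov, M. Sodin and A. Volberg, Transportation to random zeroes by the gradient flow, *Geom. Funct. Anal.*, **17** (2007), 887-935.

[20] X. Xu and C. Li, Convergence of Newton's method for systems of equations with constant rank derivatives, *J. Comput. Math.*, **25** (2007), 705-718.

[21] Y. Yomdin and G. Comte, Tame Geometry with Application in Smooth Analysis, Lecture Notes in Math. 1834, Springer, Berlin, 2004.

[22] Z. Zeng, A Newton's iteration converges quadratically to nonisolated solutions too, arXiv:2101.09180.
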